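\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,float}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The exact step-size condition for an operator-splitting algorithm for the hypergraph $p$-Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi, Liu and Burger recently introduced an incremental ADMM for hypergraph $p$-Laplacian regularization and stated that it converges for every constant step size. We show that this fails on a path with three vertices, and we replace the statement by a necessary and sufficient condition. With nonincreasing step sizes $\tau_c$, the algorithm converges to a minimizer for all hypergraphs and all convex fidelity terms admitting one if and only if $\sum_c\tau_c=\infty$ and $\sum_c c^{\eps}\tau_c^{2+2\eps}<\infty$ for every $\eps>0$. This is strictly weaker than the classical square summability, and it is also the exact condition for the cyclic proximal point method. For the hard and soft constraints of missing data recovery, it suffices that $\tau_c\to0$ and $\sum_c\tau_c=\infty$. For $\tau_c=\tau_0(c+1)^{-a}$, all the conclusions stated by Shi, Liu and Burger, including the one on multipliers, hold precisely when $1/2<a<1$.
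\end{abstract}

\section{Introduction}
Consider a hypergraph $H=(V,E_H)$ with vertices $x_1,\dots,x_n$, hyperedges $e_1,\dots,e_m$ and pairwise weights $w_{a,b}\ge0$. For $p\geq1$, hypergraph $p$-Laplacian regularization is the problem
\begin{equation}\label{eq:problem}
\min_{u\in\R^n}J(u)=\sum_{i=1}^mJ_{e_i}(u)+F(u),\qquad
J_{e_i}(u)=\max_{x_a,x_b\in e_i}w_{a,b}|u(x_a)-u(x_b)|^p,
\end{equation}
with a proper closed convex fidelity term $F$. We write $S$ for the set of minimizers. In missing data recovery, labels $u_L$ are given on a set $L\subset V$. Then $F$ is either the hard constraint $\mathbb I_L$, which is the indicator function of $\{u:u|_L=u_L\}$, or the soft constraint $\|u|_L-u_L\|^2$.

Problem \eqref{eq:problem} has been treated by primal-dual methods \cite{hein,shiburger}. For quadratic hypergraph energies there are also coordinate descent methods \cite{li} and almost-linear time solvers \cite{yoshida}. Shi, Liu and Burger \cite{slb} proposed to visit the hyperedges cyclically and to perform on each of them one warm-started step of the proximal alternating direction method of multipliers (ADMM). Their main result \cite[Theorem 4]{slb} makes the following assertions for finite convex $F$ and any constant step size: all variables are bounded, the primal variables converge, the objective values tend to $\min J$, and all limit points are saddle points.

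That theorem is not correct as stated; see Proposition \ref{prop:constant}. Its proof applies a mean value lemma for one convex function \cite[Lemma 3]{slb} to a sum in which the function changes with the hyperedge. Splitting methods that converge with constant steps exist \cite{malitsky}, but they couple the subproblems differently. The question is therefore which step sizes make the algorithm of \cite{slb} converge.

The closest known results concern the cyclic proximal point method, in which every subproblem is solved exactly. Let $\tau_c$ be the step size in cycle $c$. If $\sum_c\tau_c=\infty$ and $\sum_c\tau_c^2<\infty$, the averaged iterates converge \cite{passty}. Under a bound on the subgradients, so do the iterates themselves; see \cite{bertsekas} and \cite[Proposition 3.4]{survey}. Bounds on the objective values for other step sizes are given in \cite{lin,cai}, but they do not imply convergence of the iterates. The limit cycles that arise from constant steps are studied in \cite{bcc}, and they can behave irregularly as the step size vanishes \cite{crw}.

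In this paper we determine all nonincreasing step sizes for which the algorithm of \cite{slb} always converges to a minimizer. They are those with
\begin{equation}\label{eq:cond}
\sum_{c=0}^\infty\tau_c=\infty\qquad\text{and}\qquad
\sum_{c=0}^\infty(c+1)^{\eps}\,\tau_c^{2+2\eps}<\infty\quad\text{for every }\eps>0
\end{equation}
(Theorem \ref{thm:main}). We assume no bound on iterates or subgradients, the penalty parameter is arbitrary, and $F$ may take the value $+\infty$. Square summability implies the second condition in \eqref{eq:cond}, because it makes $(c+1)\tau_c^2$ bounded. The converse fails for $\tau_c=((c+2)\log(c+2))^{-1/2}$. On the other hand, the common choice $\tau_c=(c+1)^{-1/2}$ violates \eqref{eq:cond} and can produce unbounded iterates. The same characterization holds for the cyclic proximal point method (Corollary \ref{cor:cppa}), so it also sharpens the classical theorem for that method.

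For hard and soft constraints, the second condition can be relaxed to $\tau_c\to0$ (Theorem \ref{thm:strict}). The assertion on saddle points holds if in addition $1/\tau_{c+1}-1/\tau_c\to0$ (Theorem \ref{thm:saddle}), and it fails for harmonic steps.

The sufficiency of \eqref{eq:cond} comes from comparing the dual variables at one scale of step sizes with their average at a much smaller scale. A pigeonhole argument supplies enough pairs of scales whose averages are close. The necessity exploits the lack of symmetry of a cyclic sweep, which also underlies \cite{bcc2}. The self-similar construction in Lemma \ref{le:sequence} was suggested by vertical curves in the Heisenberg group \cite{antonelli}, although no result on such curves is used.

Section 2 recalls the algorithm and derives the basic estimates. Section 3 contains the convergence theorems, and Section 4 the examples that establish their sharpness. Section 5 concludes.

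\section{The algorithm}
Norms and inner products are Euclidean, also for matrices and $m$-tuples, and $f^*$ is the Fenchel conjugate of $f$. Step sizes are always positive and nonincreasing, and $\tau_{-1}=\tau_0$. The letter $C$ denotes constants that do not depend on iteration indices. We often use Abel's inequality: if $\omega_c\ge0$ is nonincreasing, then
\begin{equation}\label{eq:abel}
\Big\|\sum_{c_1\le c<c_2}\omega_c(z_{c+1}-z_c)\Big\|\le\omega_{c_1}\max_{c_1\le c\le c_2}\|z_c-z_{c_1}\|.
\end{equation}

\subsection{Operator splitting with variable step sizes}
Let $g=\|\cdot\|_\infty^p$ on $\R^{n\times n}$. Let $D_iu$ have the entries $w_{a,b}^{1/p}(u(x_a)-u(x_b))$ for $x_a,x_b\in e_i$ and zeros elsewhere, so that $J_{e_i}=g\circ D_i$. We allow any splitting $F=F_1+\dots+F_m$ into proper closed convex functions. Algorithm 1 of \cite{slb} uses the \emph{uniform splitting} $F_i=F/m$.

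\begin{algorithm}[H]
\caption{The algorithm of \cite{slb} with step size $\tau_c$ in cycle $c$.}\label{alg}
\begin{algorithmic}
\REQUIRE $u_0\in\R^n$, $\rho>0$, step sizes $(\tau_c)$, and $d_{0,i}=\lambda_{0,i}=0$.
\FOR{$c=0,1,\dots$}
\STATE Set $u_{c,0}=u_c$ and compute, for $i=1,\dots,m$,
\begin{align*}
u_{c,i}&=\arg\min_u F_i(u)+\tfrac1{2\tau_c}\|u-u_{c,i-1}\|^2+\ip{\lambda_{c,i}}{D_iu-d_{c,i}}+\tfrac\rho2\|D_iu-d_{c,i}\|^2,\\
d_{c+1,i}&=\arg\min_d g(d)+\ip{\lambda_{c,i}}{D_iu_{c,i}-d}+\tfrac\rho2\|D_iu_{c,i}-d\|^2,\\
\lambda_{c+1,i}&=\lambda_{c,i}+\rho(D_iu_{c,i}-d_{c+1,i}).
\end{align*}
\STATE Set $u_{c+1}=u_{c,m}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We denote by $(u^k,d^k,\lambda^k)$ the stored variables after $k$ inner steps, so that $u^{cm+i}=u_{c,i}$. For variables other than $u$, omitting the index $i$ gives the $m$-tuple. Put
\[
r_{c,i}=D_iu_{c,i}-d_{c,i},\qquad \beta_c=d_c+\lambda_c/\rho,\qquad \mu_c=\lambda_c+\rho r_c .
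\]
The optimality conditions provide $q_{c,i}\in\partial F_i(u_{c,i})$ such that, for all $c\geq 0$,
\begin{equation}\label{eq:opt}
u_{c,i}=u_{c,i-1}-\tau_cy_{c,i},\quad y_{c,i}=q_{c,i}+D_i^T\mu_{c,i},\quad
\lambda_{c,i}\in\partial g(d_{c,i}),\quad \beta_{c+1}=\beta_c+r_c .
\end{equation}

Our standing assumption is that there are $\bar u$, $\bar q$, $\bar\lambda$ with
\begin{equation}\label{eq:kkt}
\bar q_i\in\partial F_i(\bar u),\qquad\bar\lambda_i\in\partial g(D_i\bar u),\qquad\sum_{i=1}^m(\bar q_i+D_i^T\bar\lambda_i)=0 .
\end{equation}
If $F$ is finite or the splitting is uniform, this just means $S\neq\emptyset$. With $\bar d_i=D_i\bar u$, condition \eqref{eq:kkt} makes $(\bar u,\bar d,\bar\lambda)$ a saddle point of
\[
\mathcal L(u,d;\lambda)=F(u)+\sum_i\big(g(d_i)+\ip{\lambda_i}{D_iu-d_i}\big).
\]
The functions $\phi_i(u)=F_i(u)+F_i^*(\bar q_i)-\ip{\bar q_i}{u}$ and $\psi_i(d)=g(d)+g^*(\bar\lambda_i)-\ip{\bar\lambda_i}{d}$ are nonnegative, and
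\begin{equation}\label{eq:gap}
J(u)-\min J=\sum_i\big(\phi_i(u)+\psi_i(D_iu)\big).
\end{equation}
Hence \eqref{eq:kkt} holds for every $\bar u\in S$ with the same $(\bar q,\bar\lambda)$.

\subsection{Basic estimates}
Fix $\bar u\in S$ and set $\bar\beta=\bar d+\bar\lambda/\rho$. As usual for proximal ADMM \cite{zbo,slb}, we expand $\ip{\lambda_c-\bar\lambda+\rho r_c}{d_c-\bar d+r_c}$ and obtain
\begin{equation}\label{eq:admm}
\sum_i\ip{\mu_{c,i}-\bar\lambda_i}{D_i(u_{c,i}-\bar u)}
=\ip{\lambda_c-\bar\lambda}{d_c-\bar d}+\frac\rho2\big(\|\beta_{c+1}-\bar\beta\|^2-\|\beta_c-\bar\beta\|^2+\|r_c\|^2\big).
\end{equation}
For $y\in(\R^n)^m$ let $\Sigma y=\sum_iy_i$ and $(My)_i=\sum_{l\le i}y_l-\frac12\Sigma y$. Then $\ip{My}{y}=\frac12\|y\|^2$. For a dual point $\zeta=(q,\lambda)$ let $(Y\zeta)_i=q_i+D_i^T\lambda_i$ and
\[
\Delta(\zeta)=\sum_i\big(F_i(\bar u)+F_i^*(q_i)-\ip{q_i}{\bar u}\big)+\sum_i\big(g(\bar d_i)+g^*(\lambda_i)-\ip{\lambda_i}{\bar d_i}\big).
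\]
The function $\Delta$ is convex, and each of its summands is nonnegative. Finally, put $\zeta_c=(q_c,\lambda_c)$, $\bar y=Y(\bar q,\bar\lambda)$, $o_c=\frac12(u_c+u_{c+1})-\bar u$ and
\begin{align*}
W_c&=\tfrac12\|u_c-\bar u\|^2+\tfrac12\rho\tau_{c-1}\|\beta_c-\bar\beta\|^2,\\
G_c&=\sum_i\big(\phi_i(u_{c,i})+\psi_i(d_{c,i})\big)+\tfrac\rho2\|r_c\|^2+\tfrac{\tau_c}4\|y_c\|^2 .
\end{align*}

\begin{lemma}\label{le:cycle}
Let $\hat\zeta=(\hat q,\hat\lambda)$ satisfy $\Delta(\hat\zeta)<\infty$, and let $\hat y=Y\hat\zeta$. Then
\begin{equation}\label{eq:key}
W_{c+1}-W_c\le\tau_c\big(\Delta(\hat\zeta)-\ip{\Sigma\hat y}{o_c}+\ip{\hat\lambda-\bar\lambda}{r_c}\big)+\tau_c^2\ip{My_c}{\hat y-y_c}.
\end{equation}
Moreover,
\begin{equation}\label{eq:fejer}
W_{c+1}-W_c+\tau_c\big(\Delta(\zeta_c)+G_c\big)\le\|M^T\bar y\|^2\tau_c^2 .
\end{equation}
\end{lemma}
\begin{proof}
Since $u_{c+1}=u_c-\tau_c\Sigma y_c$ and $u_{c,i}-\bar u=o_c-\tau_c(My_c)_i$, we have
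\[
\frac{\|u_c-\bar u\|^2-\|u_{c+1}-\bar u\|^2}{2\tau_c}=\ip{\Sigma y_c}{o_c}
=\ip{\Sigma\hat y}{o_c}+\sum_i\ip{y_{c,i}-\hat y_i}{u_{c,i}-\bar u}+\tau_c\ip{My_c}{y_c-\hat y}.
\]
Let $T=\sum_i\ip{q_{c,i}-\hat q_i}{u_{c,i}-\bar u}+\ip{\lambda_c-\hat\lambda}{d_c-\bar d}$. By \eqref{eq:admm} and $\tau_c\le\tau_{c-1}$,
\[
W_{c+1}-W_c+\tau_c\big(T+\tfrac\rho2\|r_c\|^2\big)\le\tau_c\big(\ip{\hat\lambda-\bar\lambda}{r_c}-\ip{\Sigma\hat y}{o_c}\big)+\tau_c^2\ip{My_c}{\hat y-y_c}.
\]
The Fenchel--Young equalities for $(u_{c,i},q_{c,i})$ and $(d_{c,i},\lambda_{c,i})$ give
\[
T=\Delta(\zeta_c)-\Delta(\hat\zeta)+\sum_i\big(F_i(u_{c,i})+F_i^*(\hat q_i)-\ip{\hat q_i}{u_{c,i}}+g(d_{c,i})+g^*(\hat\lambda_i)-\ip{\hat\lambda_i}{d_{c,i}}\big).
\]
Thus $T\ge-\Delta(\hat\zeta)$, which proves \eqref{eq:key}. For \eqref{eq:fejer}, take $\hat\zeta=(\bar q,\bar\lambda)$. Then $\Delta(\hat\zeta)=0$, $\Sigma\bar y=0$, and $\ip{My_c}{\bar y-y_c}\le\|M^T\bar y\|^2-\frac14\|y_c\|^2$.
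\end{proof}

The next lemma transfers information from $u^k$ to the other variables.

\begin{lemma}\label{le:aux}
Suppose that $(u^k)$ is bounded.
\begin{enumerate}
\item[(i)] The sequences $(d_c)$ and $(\lambda_c)$ are bounded.
\item[(ii)] If $u^{k+1}-u^k\to0$, then $\lambda_{c+1}-\lambda_c\to0$, $r_c\to0$ and $D_iu^k-d_i^k\to0$.
\item[(iii)] If the splitting is uniform, $\tau_c\to0$, $\sum_c\tau_c=\infty$ and $u^k\to u^*\in S$, then $F(u^k)\to F(u^*)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i) and (ii) we fix $i$ and drop it. Put $a_c=D_iu_{c,i}$ and $z_c=\lambda_{c+1}-\lambda_c=\rho(a_c-d_{c+1})$.

(i) Let $\mathbf e$ be a unit vector with $\ip{\lambda_{c+1}}{\mathbf e}=\|\lambda_{c+1}\|$. The subgradient inequality and $g\ge0$ give
\[
C\ge g(a_c+\mathbf e)\ge\|\lambda_{c+1}\|+\rho^{-1}\ip{\lambda_{c+1}}{\lambda_{c+1}-\lambda_c}.
\]
So $\|\lambda_{c+1}\|\le\max\{C,\|\lambda_c\|\}$. Hence $\lambda_c$ is bounded, and so is $d_{c+1}=a_c-z_c/\rho$.

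(ii) Multiply $z_c-z_{c-1}=\rho(a_c-a_{c-1})-\rho(d_{c+1}-d_c)$ by $z_c$. Monotonicity of $\partial g$ gives $\|z_c\|\le\|z_{c-1}\|+o(1)$. Now fix $N$ and choose $\lambda'\in\partial g(a_c)$, which is bounded uniformly in $c$. For $c-N<l\le c$, monotonicity gives, as $c\to\infty$,
\[
\|\lambda_{l+1}-\lambda'\|^2-\|\lambda_l-\lambda'\|^2+\|z_l\|^2=2\ip{\lambda_{l+1}-\lambda'}{z_l}\le2\rho\ip{\lambda_{l+1}-\lambda'}{a_l-a_c}=o(1).
\]
Summing over $l$ yields $N\limsup\|z_c\|^2\le C$, with $C$ independent of $N$. Hence $z_c\to0$ and $a_c-d_{c+1}\to0$. The other two limits follow from $u^{k+1}-u^k\to0$.

(iii) Let $t_k$ be the step size that produces $u^{k+1}$. By \eqref{eq:opt} and (i), for every $z$,
\[
F(u^{k+1})-F(z)\le mt_k^{-1}\ip{u^k-u^{k+1}}{u^{k+1}-z}+C\|u^{k+1}-z\|.
\]
The choice $z=u^k$ gives $F(u^{k+1})\le F(u^k)+Ct_k$. Given $\eta>0$ and large $k$, choose $k_0$ with $\eta\le\sum_{l=k_0}^kt_l\le2\eta$. Then $k_0\to\infty$ as $k\to\infty$, and the choice $z=u^*$ gives
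\[
\sum_{l=k_0}^kt_l\big(F(u^{l+1})-F(u^*)\big)\le\frac m2\|u^{k_0}-u^*\|^2+C\sum_{l=k_0}^kt_l\|u^{l+1}-u^*\|=o(1).
\]
So $F(u^{l+1})\le F(u^*)+o(1)$ for some $l\in[k_0,k]$, and $\limsup F(u^k)\le F(u^*)+2C\eta$. Let $\eta\to0$ and use lower semicontinuity.
\end{proof}

\section{Convergence analysis}
\subsection{General convex fidelity terms}
When $\tau_c\to0$, we group the cycles into finite, possibly empty, blocks:
\[
\sigma_j=2^{-j}\tau_0,\qquad I_j=\{c:\sigma_j/2<\tau_c\le\sigma_j\},\qquad s_j=\sum_{c\in I_j}\tau_c^2,\qquad j\geq0.
\]

\begin{lemma}\label{le:dyadic}
Let $\eps>0$. Then $\sum_c(c+1)^\eps\tau_c^{2+2\eps}<\infty$ if and only if $\tau_c\to0$ and $(s_j)\in\ell^{1+\eps}$.
\end{lemma}
\begin{proof}
We may assume $\tau_c\to0$. Put $\alpha=1+\eps$, $N_j=|I_0|+\dots+|I_j|$ and $N_{-1}=0$. Since $(c+1)^\eps$ is comparable to $(c+1)^\alpha-c^\alpha$, the series is comparable to
\[
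\sum_j4^{-j\alpha}(N_j^\alpha-N_{j-1}^\alpha)=(1-4^{-\alpha})\sum_j(4^{-j}N_j)^\alpha .
\]
The sequence $4^{-j}N_j$ dominates $4^{-j}|I_j|$ and is its convolution with the summable sequence $4^{-j}$. So one of them lies in $\ell^\alpha$ exactly when the other does. Finally, $4^{-j}|I_j|$ is comparable to $s_j$.
\end{proof}

By \eqref{eq:fejer}, $W_c$ grows by at most $Cs_j$ on $I_j$. This bound is summable only if $\sum_c\tau_c^2<\infty$. The following lemma shows that most blocks stay far below it.

\begin{lemma}\label{le:main}
If \eqref{eq:cond} holds, then $(W_c)$ converges for every $\bar u\in S$.
\end{lemma}
\begin{proof}
By Lemma \ref{le:dyadic}, $s_j\to0$. Let $\delta_j=\sum_{c\in I_j}(W_{c+1}-W_c)$, so that $\delta_j\le Cs_j$. Fix $N$ and put
\[
\mathcal P=\{j\le N:\delta_j>0\},\qquad R^2=1+\max\{W_c,W_{c+1}:c\in I_0\cup\dots\cup I_N\}.
\]
The constants below are independent of $N$. From \eqref{eq:fejer},
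\begin{equation}\label{eq:R}
R^2\le C+\sum_{j\in\mathcal P}\delta_j .
\end{equation}

\emph{Step 1: block averages.} For $j\in\mathcal P$ write $[z]_j=s_j^{-1}\sum_{c\in I_j}\tau_c^2z_c$. Since $\delta_j>0$, summing \eqref{eq:fejer} over $I_j$ gives $\sum_{c\in I_j}\big(\tau_c\Delta(\zeta_c)+\frac14\tau_c^2\|y_c\|^2\big)\le Cs_j$. By Jensen's inequality,
\begin{equation}\label{eq:avg}
\|[y]_j\|\le C,\qquad\Delta([\zeta]_j)\le C\sigma_j,\qquad\|[\lambda]_j\|\le C.
\end{equation}
The third bound follows from the second. Indeed, $g^*(\lambda_i)\ge\ip{\lambda_i}{\bar d_i+\mathbf e}-g(\bar d_i+\mathbf e)$ for all unit vectors $\mathbf e$, so $\Delta(\zeta)\ge\|\lambda_i\|-C$.

If $c$ or $c-1$ lies in $I_j$, then $\|u_c-\bar u\|\le CR$ and $\|\beta_c-\bar\beta\|\le CR\sigma_j^{-1/2}$. Apply \eqref{eq:abel} to $r_c=\beta_{c+1}-\beta_c$ and to $\tau_c\Sigma y_c=u_c-u_{c+1}$. This gives
\begin{equation}\label{eq:avg2}
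\Big\|\sum_{c\in I_j}\tau_cr_c\Big\|\le CR\sigma_j^{1/2},\qquad s_j\|[r]_j\|\le CR\sigma_j^{3/2},\qquad s_j\|\Sigma[y]_j\|\le CR\sigma_j .
\end{equation}
As $y_{c,i}=(Y\zeta_c)_i+\rho D_i^Tr_{c,i}$, it follows that
\begin{equation}\label{eq:avg3}
\|Y[\zeta]_j-[y]_j\|+\|\Sigma Y[\zeta]_j\|\le CR\sigma_j/s_j .
\end{equation}

\emph{Step 2: comparison of two blocks.} Let $j<j'$ belong to $\mathcal P$, with $s_j\le2s_{j'}$. Sum \eqref{eq:key} over $I_j$ with $\hat\zeta=[\zeta]_{j'}$. The map $y\mapsto\ip{My}{\hat y-y}$ is concave, so the last terms sum to at most $s_j\ip{M[y]_j}{\hat y-[y]_j}$. Also $\sum_{c\in I_j}\tau_c\le2s_j/\sigma_j$ and $\|o_c\|\le CR$. Hence \eqref{eq:avg}--\eqref{eq:avg3} yield
\begin{align}
\delta_j&\le C\frac{s_j}{\sigma_j}\Big(\sigma_{j'}+\frac{R^2\sigma_{j'}}{s_{j'}}\Big)+CR\sigma_j^{1/2}+Cs_j\Big(\|[y]_{j'}-[y]_j\|+\frac{R\sigma_{j'}}{s_{j'}}\Big)\notag\\
&\le C\big(R^22^{j-j'}+R\,2^{-j/2}+s_j\|[y]_{j'}-[y]_j\|\big).\label{eq:pair}
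\end{align}

\emph{Step 3: pairing the blocks.} Let $\bar s=\max_js_j$ and $\kappa=1/(2mn)$. Say that $j\in\mathcal P$ has level $l\ge0$ if $2^{-l-1}\bar s<s_j\le2^{-l}\bar s$. Since $(s_j)\in\ell^{1+\kappa/2}$, at most $C2^{l(1+\kappa/2)}$ indices have level $l$. Partition $\R^{mn}$ into cubes of side $2^{-\kappa l}$, and classify the indices of level $l$ by the cube containing $[y]_j$. By \eqref{eq:avg}, there are at most $C2^{l/2}$ classes of level $l$.

Let $h\ge1$ be an integer. Order each class increasingly, and apply \eqref{eq:pair} to $j$ and the member $j'$ of its class that stands $2l+h$ places later. Then $j'-j\ge2l+h$ and $\|[y]_{j'}-[y]_j\|\le C2^{-\kappa l}$. At most $2l+h$ members of a class have no such partner, and for them we use $\delta_j\le C2^{-l}$. Therefore
\begin{align*}
\sum_{j\in\mathcal P}\delta_j&\le CR+C\sum_{l\ge0}\Big(2^{l(1+\kappa/2)}\big(R^22^{-2l-h}+2^{-l-\kappa l}\big)+(2l+h)2^{-l/2}\Big)\\
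&\le C\big(2^{-h}R^2+R+h\big),
\end{align*}
with $C$ independent of $h$. Choose $h$ with $C2^{-h}\le1/2$. Then \eqref{eq:R} bounds $R$ independently of $N$, and so $\sum_j\max\{\delta_j,0\}<\infty$.

Since $W_c\ge0$, the values of $W_c$ at the block boundaries converge. Inside $I_j$, inequality \eqref{eq:fejer} places $W_c$ between the value at the end minus $Cs_j$ and the value at the start plus $Cs_j$. Thus the whole sequence converges.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $p\ge1$, $\rho>0$ and a positive nonincreasing sequence $(\tau_c)$. The following are equivalent.
\begin{enumerate}
\item[(a)] The step sizes satisfy \eqref{eq:cond}.
\item[(b)] For every weighted hypergraph, every splitting satisfying \eqref{eq:kkt} and every $u_0$, the sequence $(u^k,d^k,\lambda^k)$ of Algorithm \ref{alg} is bounded, and there is $u^*\in S$ with $u^k\to u^*$ and $d_i^k\to D_iu^*$ for all $i$. If $F$ is finite or the splitting is uniform, then also
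\[
\lim_{k\to\infty}\sum_{i=1}^m\|d_i^k\|_\infty^p+F(u^k)=\min J .
\]
\item[(c)] For every connected hypergraph with equal positive weights, every finite convex $F$ with $S\ne\emptyset$ and every $u_0$, the sequence $(u^k)$ obtained from the uniform splitting converges to a point of $S$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (a). Lemma \ref{le:main} and \eqref{eq:fejer} give $\tau_cy_c\to0$. So $(u^k)$ is bounded and $u^{k+1}-u^k\to0$. By Lemma \ref{le:aux}, $(\beta_c)$ is bounded, and hence $\|u_c-\bar u\|$ converges for every $\bar u\in S$. Summing \eqref{eq:fejer}, we find
\[
\sum_{c\le N}\tau_cG_c\le W_0+C\sum_{c\le N}\tau_c^2=o\Big(\sum_{c\le N}\tau_c\Big).
\]
Along a subsequence, therefore, $G_c\to0$ and $u_c$ tends to some $u^*$. Along it, $u_{c,i}\to u^*$ and $d_{c,i}\to D_iu^*$. Lower semicontinuity and \eqref{eq:gap} show that $u^*\in S$. Taking $\bar u=u^*$, as in Opial's argument, gives $u^k\to u^*$. The rest of (b) follows from Lemma \ref{le:aux} and the continuity of finite convex functions.

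Clearly (b) implies (c). That (c) implies (a) is proved in Sections \ref{sec:simple} and \ref{sec:slow}.
\end{proof}

\subsection{Hard and soft constraints}
The hard and soft constraints have the form $f(Au)$, with $A$ linear and $f$ strictly convex on its domain. For both, $S$ is nonempty and bounded as soon as every vertex is joined to $L$ by a chain of positively weighted pairs, each lying in a hyperedge. The minimizer need not be unique.

\begin{theorem}\label{thm:strict}
Let $F(u)=f(Au)$, with $A$ linear and $f$ strictly convex on its domain. Let $S$ be nonempty and bounded, and use the uniform splitting. If $\tau_c\to0$ and $\sum_c\tau_c=\infty$, then the conclusions of Theorem \ref{thm:main}(b) hold.
\end{theorem}
\begin{proof}
We have $G_c\ge\Gamma(u_{c,1},\dots,u_{c,m},d_c)$, where
\[
\Gamma(z_1,\dots,z_m,d)=\sum_i\Big(\phi_i(z_i)+\psi_i(d_i)+\frac\rho2\|D_iz_i-d_i\|^2\Big)+\frac1{4\tau_0}\sum_{i\ge2}\|z_i-z_{i-1}\|^2 .
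\]
This function is closed, convex and nonnegative. By \eqref{eq:gap}, its zero set is the compact set $\{(u,\dots,u,(D_iu)_i):u\in S\}$. So its sublevel sets are compact and shrink to this set. For each $\eps>0$ there is thus $\delta>0$ such that $G_c\le\delta$ implies $\operatorname{dist}(u_{c+1},S)\le\eps$ and $\|d_c\|+\|r_c\|\le C$. In that case $\|\beta_{c+1}\|\le C$, by \eqref{eq:opt}.

Let $\widehat W_c$ be the minimum of $W_c$ over $\bar u\in S$. By the above and \eqref{eq:fejer}, for every large $c$ either $\widehat W_{c+1}\le\eps^2$ or $\widehat W_{c+1}\le\widehat W_c-\delta\tau_c/2$. Since $\sum_c\tau_c=\infty$, we get $\widehat W_c\to0$. Then \eqref{eq:fejer} gives $\tau_cy_c\to0$. Hence $(u^k)$ is bounded, its limit points lie in $S$, and parts (i) and (ii) of Lemma \ref{le:aux} apply.

Call a signed coordinate vector $\mathbf e$ \emph{active} at $d$ if $\ip{\mathbf e}{d}=\|d\|_\infty$. Let $\mathcal A(u)$ be the set of pairs $(i,\mathbf e)$ with $\mathbf e$ active at $D_iu$. Choose a limit point $\bar u$ of $(u_c)$ for which $|\mathcal A(\bar u)|$ is minimal, and suppose that $u_c\not\to\bar u$. As $u_{c+1}-u_c\to0$, for any small $\eps>0$ there are $c_\nu<c'_\nu$ tending to infinity such that
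\[
u_{c_\nu}\to\bar u,\qquad u_{c'_\nu}\to u',\qquad\|u'-\bar u\|=\eps,\qquad\|u_c-\bar u\|\le\eps\quad(c_\nu\le c<c'_\nu).
\]
If $\eps$ is small enough, then $\mathcal A(u')\subset\mathcal A(\bar u)$, with equality by minimality. Moreover, for large $\nu$ and $c_\nu\le c<c_\nu'$, every vector active at $d_{c,i}$ is active at $D_i\bar u$, and hence at $D_iu'$.

Put $v=u'-\bar u$. Each summand of $J$ is affine on the segment $[\bar u,u']\subset S$. Strict convexity gives $Av=0$ and, if $p>1$, also $\|D_iu'\|_\infty=\|D_i\bar u\|_\infty$. The subgradient $\lambda_{c,i}$ is a multiple of a convex combination of vectors active at $d_{c,i}$, with factor one if $p=1$. For every $p$ we conclude that
\[
\ip{\lambda_{c,i}}{D_iv}=J_{e_i}(u')-J_{e_i}(\bar u),\qquad\ip{q_{c,i}}{v}=0 .
\]
These numbers sum to zero over $i$, because $F(u')=F(\bar u)$. By \eqref{eq:opt} and \eqref{eq:abel},
\[
\ip{u_{c'_\nu}-u_{c_\nu}}{v}=-\rho\sum_i\sum_{c_\nu\le c<c'_\nu}\tau_c\ip{r_{c,i}}{D_iv}=O(\tau_{c_\nu}).
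\]
The left-hand side tends to $\eps^2$, a contradiction. Thus $u^k\to\bar u$, and Lemma \ref{le:aux} finishes the proof.
\end{proof}

\subsection{Saddle points}
\begin{theorem}\label{thm:saddle}
Assume \eqref{eq:cond} or the hypotheses of Theorem \ref{thm:strict}. Let $F$ be finite, or let $F_i=\mathbb I_L$ for all $i$. If $1/\tau_{c+1}-1/\tau_c\to0$, then every limit point of $(u^k,d^k,\lambda^k)$ is a saddle point of $\mathcal L$, and $\|r_c\|=o(\tau_c^{1/2})$.
\end{theorem}
\begin{proof}
The iterates are bounded, and so is $(y_c)$. For finite $F$ this holds because the subgradients are locally bounded. For $\mathbb I_L$ and $c\ge1$, it holds because $y_{c,i}=0$ on $L$ and $q_{c,i}=0$ off $L$. Write $\dot z_c=z_c-z_{c-1}$ for any sequence, and put
\[
v_c=\Sigma y_c,\qquad E_c=\|v_c\|^2+\rho\|r_c\|^2/\tau_c,\qquad\omega_c=\tau_{c-1}/\tau_c-1=o(\tau_c).
\]
By \eqref{eq:opt}, we have $D_i\dot u_{c,i}=\dot d_{c,i}+\dot r_{c,i}$, $\dot\beta_c=r_{c-1}$ and
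\begin{equation}\label{eq:dotu}
\dot u_{c,i}=-\tau_c\Big(v_{c-1}+\sum_{l\le i}\dot y_{c,l}\Big)+O(\tau_c\omega_c).
\end{equation}
Monotonicity of $\partial F_i$ and $\partial g$ gives
\[
\sum_i\ip{\dot y_{c,i}}{\dot u_{c,i}}\ge\ip{\dot\lambda_c+\rho\dot r_c}{\dot d_c+\dot r_c}\ge\rho\ip{\dot r_c}{r_c}.
\]
By \eqref{eq:dotu}, the left-hand side is $-\frac{\tau_c}2(\|v_c\|^2-\|v_{c-1}\|^2+\|\dot y_c\|^2)+O(\tau_c\omega_c)$. Hence
\begin{equation}\label{eq:E1}
E_c+\|\dot y_c\|^2+\rho\|\dot r_c\|^2/\tau_c\le(1+\omega_c)E_{c-1}+C\omega_c .
\end{equation}

Next let $\Theta_c=\sum_i(F_i(u_{c,i})+g(d_{c,i}))$. The subgradient inequalities and \eqref{eq:dotu} give
\[
\dot\Theta_c+\rho\ip{r_c}{\dot d_c}+\ip{\mu_c}{\dot r_c}\le\sum_i\ip{y_{c,i}}{\dot u_{c,i}}\le-\tau_c\|v_c\|^2+C\tau_c(\|\dot y_c\|+\omega_c).
\]
The sequence $P_c=\Theta_c+\rho\ip{r_c}{d_c-\beta_{c+1}}+C_0$ is bounded, and it is nonnegative for a suitable constant $C_0$. It satisfies $\dot P_c=\dot\Theta_c+\rho\ip{r_c}{\dot d_c}-\rho\|r_c\|^2+O(\|\dot r_c\|)$. Therefore
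\begin{equation}\label{eq:E2}
\tau_cE_c+\dot P_c\le C\big(\|\dot r_c\|+\tau_c\|\dot y_c\|+\tau_c\omega_c\big).
\end{equation}

As in hypocoercivity arguments, we add a small multiple of \eqref{eq:E2} to \eqref{eq:E1}. Let $\eta\in(0,1)$ and $Q_c=E_c+\eta P_c$. Young's inequality absorbs the terms with $\dot r_c$ and $\dot y_c$, and for large $c$ we obtain
\[
(1+\eta\tau_c)Q_c\le(1+\eta\tau_c/2)Q_{c-1}+C\eta^2\tau_c ,
\]
with $C$ independent of $\eta$. Since $\sum_c\tau_c=\infty$, it follows that $\limsup E_c\le\limsup Q_c\le2C\eta$. Thus $E_c\to0$. In particular $\|r_c\|=o(\tau_c^{1/2})$ and $\sum_i(q_{c,i}+D_i^T\lambda_{c,i})\to0$. Subdifferentials have closed graphs, so every limit point of the bounded sequence $(u_c,q_c,\lambda_c)$ satisfies \eqref{eq:kkt}. By Lemma \ref{le:aux}(ii), $(\lambda^k)$ and $(\lambda_c)$ have the same limit points.
\end{proof}

\section{Counterexamples}
\subsection{Non-vanishing and summable step sizes}\label{sec:simple}
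The next result identifies the problems on which a constant step size works.

\begin{proposition}\label{prop:constant}
Let $\inf_c\tau_c>0$. Then $(u^k)$ converges if and only if the functions $F_i+J_{e_i}$ have a common minimizer. In this case $(u^k,d^k,\lambda^k)$ converges to a saddle point.
\end{proposition}
\begin{proof}
If $u^k\to u^*$, then $y_c\to0$. By Lemma \ref{le:aux}, we can pass to the limit in \eqref{eq:opt} along a subsequence. This gives $0\in\partial F_i(u^*)+D_i^T\partial g(D_iu^*)$ for each $i$.

Conversely, a common minimizer provides a solution of \eqref{eq:kkt} with $\bar y=0$. By \eqref{eq:fejer}, $W_c$ is nonincreasing and $y_c,r_c\to0$. So $(u_c,q_c,\lambda_c)$ is bounded, and any of its limit points is again a solution of \eqref{eq:kkt} with $\bar y=0$. For this reference point $W_c\to0$, which proves the convergence of all variables.
\end{proof}

Take $e_1=\{x_1,x_2\}$, $e_2=\{x_2,x_3\}$, unit weights, and $F(u)=u(x_1)^2+(u(x_3)-1)^2$. The only minimizer of $F/2+J_{e_1}$ is $(0,0,1)$, and that of $F/2+J_{e_2}$ is $(0,1,1)$. If $\tau_c\not\to0$, then $(u^k)$ fails to converge for every $p$, $\rho$ and $u_0$. The same holds for the corresponding hard constraint. This disproves \cite[Theorem 4]{slb}.

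Now let $\sum_c\tau_c<\infty$, as for the geometric steps in the experiments of \cite{slb}. Take a single edge and $F(u)=\|u\|^2$. Then $S=\{0\}$, while $\ip{u_{c+1}}{\mathbf1}=\ip{u_c}{\mathbf1}/(1+2\tau_c)$ has a nonzero limit if $\ip{u_0}{\mathbf 1}\neq0$.

Thus Theorem \ref{thm:main}(c) forces $\tau_c\to0$ and $\sum_c\tau_c=\infty$. Both examples use soft constraints, so the step-size conditions in Theorem \ref{thm:strict} are necessary as well.

\subsection{Slowly vanishing step sizes}\label{sec:slow}
The remaining case rests on the following construction.

\begin{lemma}\label{le:sequence}
For every $\eps>0$ there are an integer $m\ge2$, a Euclidean space $Z$ with $\dim Z\le m$, an orthogonal map $U$ of $Z$ with $U^m=I$, and a bounded sequence $(z_\nu)_{\nu\ge1}$ in $Z$ such that
\[
\ip{(I-U)z_\nu}{z_{\nu'}-z_\nu}\ge\nu^{-\eps}\qquad\text{whenever }\nu'>\nu .
\]
\end{lemma}
\begin{proof}
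Let $\gamma=1/100$. Choose an integer $K$ with $(K-1)^\eps\ge\gamma^{-4}$, and an even $m>2K$ with $K\tan(\pi/m)\le1/10$. Put $\vartheta=2\pi/m$. On $\R^K\times\R^K$ define
\[
\mathcal J(\xi,\xi')=(-\xi',\xi),\qquad U_0=\cos\vartheta\,I-\sin\vartheta\,\mathcal J,\qquad B(z,z')=\ip{(I-U_0)z}{z'}.
\]
With the standard basis $(\mathbf e_a)$ of $\R^K$, let $v_a=(\sin\vartheta)^{-1/2}\big(\mathbf e_a,\sum_{b<a}\mathbf e_b\big)$. Then
\[
\sin\vartheta\,\ip{\mathcal Jv_a}{v_b}=\operatorname{sign}(b-a),\qquad0\le(1-\cos\vartheta)\ip{v_a}{v_b}\le K\tan(\pi/m).
\]
Hence $|B(v_a,v_b)|\le2$ for all $a,b$, and $B(v_a,v_b-v_a)\ge9/10$ for $a<b$.

To an infinite word $(a_0,a_1,\dots)$ over $\{1,\dots,K\}$ we assign
\[
z=\sum_{l\ge0}\gamma^lv_{a_l},\qquad h=-\sum_{l<l'}\gamma^{l+l'}B(v_{a_l},v_{a_{l'}})\in[-1,1].
\]
Let $(z',h')$ belong to a second word $(a'_l)$. Suppose the words first differ at position $k$, with $a_k<a'_k$. Then $|h'-h|\le C\gamma^k$. Expand $B(z,z'-z)+h'-h$ as a sum over $(l,l')$. The terms with $l<k$ cancel. The term $l=l'=k$ is at least $\frac9{10}\gamma^{2k}$. The other terms have total absolute value at most $6((1-\gamma)^{-2}-1)\gamma^{2k}$. Therefore
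\[
B(z,z'-z)+h'-h\ge\tfrac34\gamma^{2k}.
\]

Let $Z=\R^{2K+1}$ and $U=U_0\oplus(-1)$. Represent the word by $\tilde z=(z,t)$ with $t=\sqrt{h_0+h}$. The last coordinate contributes $2t(t'-t)=h'-h-(t'-t)^2$ to $\ip{(I-U)\tilde z}{\tilde z'-\tilde z}$. If the constant $h_0$ is large, then $(t'-t)^2\le\frac14\gamma^{2k}$ for all pairs of words. Thus $\ip{(I-U)\tilde z}{\tilde z'-\tilde z}\ge\frac12\gamma^{2k}$.

For $\ell\ge1$, a word of generation $\ell$ consists of $\ell$ letters $K$, then $\ell$ arbitrary letters from $\{1,\dots,K-1\}$, and then only letters $1$. List these words lexicographically, so that the generations follow one another. If the $\nu$-th word has generation $\ell$, then $\nu\ge(K-1)^{\ell-1}$, and the word differs from each later one at a position $k<2\ell$. So $\frac12\gamma^{2k}\ge\frac12\gamma^{4\ell}\ge\frac12\gamma^4\nu^{-\eps}$. Rescaling the corresponding vectors $\tilde z$ gives $(z_\nu)$.
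\end{proof}

\begin{theorem}\label{thm:unbounded}
Let $\tau_c\to0$ and $\sum_c(c+1)^{\eps_0}\tau_c^{2+2\eps_0}=\infty$ for some $\eps_0>0$. For every $p\ge1$ there are a connected $3$-uniform hypergraph with equal weights and a finite convex $F$ with $S\ne\emptyset$ such that, under the uniform splitting, $(u^k)$ is unbounded for all $\rho>0$ and all $u_0$.
\end{theorem}
\begin{proof}
\emph{Step 1: choice of blocks.} Take $\eps>0$ with $(1+\eps_0)(1-3\eps)>1$, and put $b_\nu=\nu^{-\eps}$. There are $j_1<j_2<\cdots$ with
\begin{equation}\label{eq:diverge}
\sum_\nu b_\nu^3s_{j_\nu}=\infty .
\end{equation}
To see this, it suffices to extend any finite list $j_1<\dots<j_{\nu_0}$ by finitely many indices that add at least $1$ to the sum. If this were impossible, any $N$ of the numbers $s_j$ with $j>j_{\nu_0}$ would sum to at most $(\nu_0+N)^{3\eps}$. The $N$-th largest would be $O(N^{3\eps-1})$, so $(s_j)\in\ell^{1+\eps_0}$. This contradicts Lemma \ref{le:dyadic}.

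\emph{Step 2: the hypergraph.} Take $m,Z,U,(z_\nu)$ from Lemma \ref{le:sequence}. Let $n=2m+1$ and $e_i=\{x_{2i-1},x_{2i},x_n\}$, and let all weights equal $w$. Let $a_i\in\R^n$ have the entries $1,-1$ at $x_{2i-1},x_{2i}$ and zeros elsewhere. Put $\bar a=\frac1m\sum_ia_i$ and $\bar u=\frac12\sum_ia_i$. Near $\bar u$, the function $J_{e_i}(u)=w\ip{a_i}{u}^p$ is smooth. Any $\bar\lambda_i\in\partial g(D_i\bar u)$ therefore satisfies $D_i^T\bar\lambda_i=pwa_i$.

Embed $Z$ isometrically in $\{\mathbf1,a_1,\dots,a_m\}^\perp$. With indices modulo $m$, define
\[
\chi_i=\frac1m\sum_{l=0}^{m-1}\Big(l-\frac{m-1}2\Big)a_{i-l}.
\]
These $m$ vectors are distinct, have equal norms, sum to zero, and satisfy $\chi_{i-1}-\chi_i=a_i-\bar a$. Put
\[
\theta_{i,\nu}=U^iz_\nu+pw\chi_i-\sum_{l=1}^i\chi_l,\qquad\eta_{i,\nu}=(U^{i-1}-U^i)z_\nu+\chi_i .
\]
Then
\begin{equation}\label{eq:orbit}
\theta_{0,\nu}=\theta_{m,\nu},\qquad\sum_{i=1}^m\eta_{i,\nu}=0,\qquad\theta_{i-1,\nu}-\theta_{i,\nu}=\eta_{i,\nu}+pw(a_i-\bar a).
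\end{equation}
We fix $w$ so large that
\begin{equation}\label{eq:separate}
\ip{\eta_{i,\nu}-\eta_{i',\nu'}}{\theta_{i,\nu}}\ge b_\nu\qquad\text{for all }1\le i,i'\le m\text{ and }\nu'>\nu .
\end{equation}
For $i'=i$ this is Lemma \ref{le:sequence}. For $i'\ne i$, the left-hand side is $\frac{pw}2\|\chi_i-\chi_{i'}\|^2$ plus a term bounded independently of $w,\nu,\nu'$.

\emph{Step 3: the fidelity term.} Write $u=\bar u+v+t\mathbf1/\sqrt n$ with $v\perp\mathbf1$. The numbers $\alpha_\nu=\sigma_{j_\nu}b_\nu^2$ decrease to zero. Set
\[
\Phi(v,t)=\sup_{i,\nu}\big(\ip{\eta_{i,\nu}}{v}-\alpha_\nu t\big),\qquad
F(u)=m\Big(\Phi(v,t)+\frac12\|v\|^2-pw\ip{\bar a}{v}\Big).
\]
The function $\Phi$ is the support function of the compact set $\mathcal C=\overline{\operatorname{conv}}\{(\eta_{i,\nu},-\alpha_\nu)\}$. Since $\sum_i\eta_{i,\nu}=0$ and $\alpha_\nu\to0$, we have $\Phi\ge0=\Phi(0,0)$. So $-mpw\bar a\in\partial F(\bar u)$, and $\bar u\in S$.

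Let $(v_{c,i},t_{c,i})$ and $(v_c,t_c)$ be the coordinates of $u_{c,i}$ and $u_c$. Each step has the form
\[
v_{c,i}=v_{c,i-1}-\tau_c\big(\eta+v_{c,i}-pw\bar a+D_i^T\mu_{c,i}\big),\qquad t_{c,i}=t_{c,i-1}+\tau_c\alpha,
\]
where $(\eta,-\alpha)\in\mathcal C$ attains $\Phi(v_{c,i},t_{c,i})$. In particular $\alpha\ge0$, so $t$ never decreases. Suppose that $(u^k)$ is bounded, and let $T_\nu$ be the increase of $t$ during the block $I_{j_\nu}$. Then $\sum_\nu T_\nu<\infty$, and $(\beta_c)$ is bounded by Lemma \ref{le:aux}.

\emph{Step 4: a lower bound for $T_\nu$.} Let $\nu$ be large, and write $\sigma=\sigma_{j_\nu}$ and $b=b_\nu$. For $c\in I_{j_\nu}$ put $\xi_i=v_{c,i}-\tau_c\theta_{i,\nu}$. By \eqref{eq:orbit},
\[
\xi_{i-1}-\xi_i=\tau_c\big(\eta-\eta_{i,\nu}+v_{c,i}+D_i^T(\mu_{c,i}-\bar\lambda_i)\big),
\]
and hence
\begin{equation}\label{eq:xi}
\tfrac12\|\xi_{i-1}\|^2-\tfrac12\|\xi_i\|^2\ge\tau_c\big(\ip{\eta-\eta_{i,\nu}}{\xi_i}+\ip{v_{c,i}}{\xi_i}+\ip{\mu_{c,i}-\bar\lambda_i}{D_i\xi_i}\big).
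\end{equation}
We bound the three inner products. As $(\eta,-\alpha)$ attains the supremum,
\[
\ip{\eta-\eta_{i,\nu}}{v_{c,i}}\ge(\alpha-\alpha_\nu)t_{c,i}\ge-C(\alpha+\alpha_\nu).
\]
The affine inequality $\ip{\eta_{i,\nu}-\eta}{\theta_{i,\nu}}\ge b-C\alpha/\alpha_\nu$ holds on all of $\mathcal C$. Indeed, it holds at the generators with $\nu'>\nu$ by \eqref{eq:separate}, and at the others because $\alpha_{\nu'}\ge\alpha_\nu$. Consequently,
\[
\ip{\eta-\eta_{i,\nu}}{\xi_i}\ge\tau_cb-C\sigma b^2-Cb^{-2}\alpha,\qquad\ip{v_{c,i}}{\xi_i}\ge\tfrac12\|v_{c,i}\|^2-C\tau_c^2 .
\]
For the third product, the subgradient inequalities for $g$ and the smoothness of $J_{e_i}$ give
\[
\ip{\lambda_{c,i}-\bar\lambda_i}{d_{c,i}-D_i(\bar u+\tau_c\theta_{i,\nu})}
\ge J_{e_i}(\bar u)+\tau_cpw\ip{a_i}{\theta_{i,\nu}}-J_{e_i}(\bar u+\tau_c\theta_{i,\nu})\ge-C\tau_c^2 .
\]
Also $\frac12\|r_{c,i}\|^2-\tau_c\ip{r_{c,i}}{D_i\theta_{i,\nu}}\ge-C\tau_c^2$. Since $D_i\mathbf 1=0$, identity \eqref{eq:admm} yields
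\[
\sum_i\ip{\mu_{c,i}-\bar\lambda_i}{D_i\xi_i}\ge\frac\rho2\big(\|\beta_{c+1}-\bar\beta\|^2-\|\beta_c-\bar\beta\|^2\big)-C\tau_c^2 .
\]

We have $b_\nu\to0$ and $\sigma\le2^{1-\nu}\tau_0=o(b_\nu)$. So for large $\nu$ the errors $C\sigma b^2$ and $C\tau_c^2$ add up to at most $\tau_cb/2$. Sum \eqref{eq:xi} over $i$ and over an interval $c_1\le c<c_2$ contained in $I_{j_\nu}$. By \eqref{eq:abel}, both $\sum_c\tau_c\ip{\theta_{0,\nu}}{v_{c+1}-v_c}$ and the sum of the terms with $\beta$ are $O(\sigma)$. We obtain
\begin{equation}\label{eq:drift}
\sum_{c_1\le c<c_2}\big(\tau_c\|v_{c+1}\|^2+b\tau_c^2\big)\le\|v_{c_1}\|^2+C\sigma+Cb^{-2}T_\nu .
\end{equation}

Let $N=\lceil\sigma^{-3/2}\rceil$. If $|I_{j_\nu}|\le N$, then $s_{j_\nu}\le2\sigma^{1/2}$. Otherwise apply \eqref{eq:drift} to the first $N$ cycles of the block. The right-hand side is at most $Cb^{-2}$, so one of these cycles has $\|v_{c+1}\|^2\le Cb^{-2}\sigma^{1/2}$. Applying \eqref{eq:drift} from $c+1$ to the end of the block gives
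\[
b\,(s_{j_\nu}-2\sigma^{1/2})\le Cb^{-2}(\sigma^{1/2}+T_\nu).
\]
In both cases $b_\nu^3s_{j_\nu}\le C(2^{-\nu/2}+T_\nu)$. This is summable, contrary to \eqref{eq:diverge}.
\end{proof}

The proof of Theorem \ref{thm:main} is now complete. The same arguments settle the case of exact proximal steps.

\begin{corollary}\label{cor:cppa}
Let $(\tau_c)$ be positive and nonincreasing. Condition \eqref{eq:cond} holds if and only if the iteration
\[
u_{c+1}=\operatorname{Prox}_{\tau_cF_m}\circ\dots\circ\operatorname{Prox}_{\tau_cF_1}(u_c)
\]
converges to a minimizer of $\sum_iF_i$ for all $n$, $m$, $u_0$ and all proper closed convex $F_1,\dots,F_m$ on $\R^n$ for which $\sum_i\partial F_i$ has a zero.
\end{corollary}
\begin{proof}
The iteration is Algorithm \ref{alg} with $D_i=0$, so \eqref{eq:cond} is sufficient. Proposition \ref{prop:constant} and the example $F=\|u\|^2$ show that $\tau_c\to0$ and $\sum_c\tau_c=\infty$ are necessary. In the remaining case, take $F_i=F/m+pw\ip{a_i}{\cdot}$ with the data of Theorem \ref{thm:unbounded}. Its proof applies with the third product in \eqref{eq:xi} absent.
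\end{proof}

\subsection{Harmonic step sizes}
Theorem \ref{thm:saddle} is false without its additional condition on the step sizes.

\begin{proposition}\label{prop:harmonic}
Take one edge $\{x_1,x_2\}$ with unit weights, $p=1$, $F=0$, $\tau_c=\tau_0/(c+1)$ and $\rho=1/(16\tau_0)$. If $u_0(x_1)\ne u_0(x_2)$, then some limit point of $(u^k,d^k,\lambda^k)$ is not a saddle point.
\end{proposition}
\begin{proof}
The sequence is bounded by Theorem \ref{thm:main}. By symmetry, $d_c$ and $\lambda_c$ are antisymmetric matrices. Let $\ell_c=\lambda_c(x_1,x_2)$ and $z_c=\rho(u_c(x_1)-u_c(x_2))$. If $(z_{c+1},\beta_{c+1})=0$, then $\beta_{c+1}=D_1u_{c+1}+\lambda_c/\rho$ gives $\lambda_c=0$. Hence $d_c=0$, $\mu_c=0$ and $(z_c,\beta_c)=0$. So $(z_c,\beta_c)$ never vanishes.

Suppose that all limit points are saddle points. Then $\ell_c\to0$. For large $c$ we get $d_c=0$ and, with $\kappa_c=1/(4c+4)$,
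\[
z_{c+1}=z_c-\kappa_c\ell_{c+1},\qquad\ell_{c+1}=\ell_c+z_{c+1}.
\]
In particular $z_c\to0$. The quantity $Q_c=(\ell_c-z_c)^2+(4c-1)z_c^2$ is positive for large $c$, and substitution shows that
\[
Q_{c+1}-Q_c=(z_{c+1}+3\kappa_c\ell_{c+1})^2+\kappa_c(1-5\kappa_c)\ell_{c+1}^2\ge0 .
\]
Thus $\liminf\sqrt c\,|z_c|>0$. Since $z_{c+1}-z_c=o(1/c)$, the sign of $z_c$ is eventually constant. Then $\ell_c$ is unbounded, a contradiction.
\end{proof}

\begin{corollary}\label{cor:power}
Let $\tau_c=\tau_0(c+1)^{-a}$ with $a\ge0$, and use the uniform splitting. The conclusions of \cite[Theorem 4]{slb} hold for all weighted hypergraphs, all $p$, $\rho$, $u_0$ and all finite convex $F$ with $S\ne\emptyset$ if and only if $1/2<a<1$.
\end{corollary}
\begin{proof}
For $1/2<a<1$, apply Theorems \ref{thm:main} and \ref{thm:saddle}. Section \ref{sec:simple} excludes $a=0$ and $a>1$, Theorem \ref{thm:unbounded} excludes $0<a\le1/2$, and Proposition \ref{prop:harmonic} excludes $a=1$.
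\end{proof}

\section{Conclusion}
Among nonincreasing step sizes, condition \eqref{eq:cond} describes exactly when the algorithm of \cite{slb}, and likewise the cyclic proximal point method, converges on every convex problem satisfying \eqref{eq:kkt}. For hard and soft constraints, vanishing and nonsummable steps are enough. The results are asymptotic, and the hypergraph in Theorem \ref{thm:unbounded} depends on the step sizes. We have not determined the exact condition for a fixed number of vertices or hyperedges.

\begin{thebibliography}{99}
\bibitem{hein} M. Hein, S. Setzer, L. Jost, and S. S. Rangapuram. The total variation on hypergraphs -- learning on hypergraphs revisited. \emph{Advances in Neural Information Processing Systems}, 2013.
\bibitem{shiburger} K. Shi and M. Burger. Hypergraph $p$-Laplacian regularization on point clouds for data interpolation. \emph{Nonlinear Analysis}, 2025.
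\bibitem{li} P. Li, N. He, and O. Milenkovic. Quadratic decomposable submodular function minimization: theory and practice. arXiv:1902.10132.
\bibitem{yoshida} Y. Yoshida. Solving hypergraph Laplacian systems in almost-linear time. arXiv:2604.27651.
\bibitem{slb} K. Shi, J. Liu, and M. Burger. An operator-splitting algorithm for the hypergraph $p$-Laplacian with applications to missing data recovery. arXiv:2607.17606.
\bibitem{malitsky} Y. Malitsky and M. K. Tam. Resolvent splitting for sums of monotone operators with minimal lifting. \emph{Mathematical Programming}, 201, 2023.
\bibitem{passty} G. B. Passty. Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. \emph{Journal of Mathematical Analysis and Applications}, 72:383--390, 1979.
\bibitem{bertsekas} D. P. Bertsekas. Incremental proximal methods for large scale convex optimization. \emph{Mathematical Programming}, 129:163--195, 2011.
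\bibitem{survey} D. P. Bertsekas. Incremental gradient, subgradient, and proximal methods for convex optimization: a survey. arXiv:1507.01030.
\bibitem{lin} J. Lin, L. Rosasco, S. Villa, and D.-X. Zhou. Modified Fej\'er sequences and applications. arXiv:1510.04641.
\bibitem{cai} X. Cai and J. Diakonikolas. Last iterate convergence of incremental methods and applications in continual learning. arXiv:2403.06873.
\bibitem{bcc} J.-B. Baillon, P. L. Combettes, and R. Cominetti. Asymptotic behavior of compositions of under-relaxed nonexpansive operators. arXiv:1304.7078.
\bibitem{crw} R. Cominetti, V. Roshchina, and A. Williamson. A counterexample to De Pierro's conjecture on the convergence of under-relaxed cyclic projections. arXiv:1801.03216.
\bibitem{bcc2} J.-B. Baillon, P. L. Combettes, and R. Cominetti. There is no variational characterization of the cycles in the method of periodic projections. \emph{Journal of Functional Analysis}, 262:400--408, 2012.
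\bibitem{antonelli} G. Antonelli and R. Young. Vertical curves and vertical fibers in the Heisenberg group. Preprint, 2024.
\bibitem{zbo} X. Zhang, M. Burger, and S. Osher. A unified primal-dual algorithm framework based on Bregman iteration. \emph{Journal of Scientific Computing}, 46:20--46, 2011.
\end{thebibliography}

\end{document}
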